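# The Role of Channel Mixing in Trading Width for Depth in Linear State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear state-space model (SSM) with $l$ layers of width $m$ can represent every one-layer SSM of width $l(m-1)+1$. We ask whether this gain comes from the added layers or from the connections between channels. First, we prove that any model representing a generic one-layer SSM of width $K$ has at least $K$ more connections than neurons, whatever its depth. Without channel mixing, therefore, no depth saves a single unit of width, although the dimension of the model class grows without bound. Second, we determine exactly the width that can be represented under sparse, intermittent and masked mixing. Finally, we study approximation with weights bounded by $c>1$. With too few connections the best error is $\exp(-\Theta(l^2))$, and two unmixed channels already attain this order. For two channels we also find the exact constant in the exponent.

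## 1 Introduction

Deep SSMs alternate two operations: a diagonal recurrence, which filters each channel in time, and a matrix, which mixes the channels. Bao et al. [1] showed that in the linear setting, $l$ such layers of width $m$ represent every one-layer SSM of width $l(m-1)+1$. They interpret this as an equivalence of depth and width at comparable parameter count.

Their construction is sparse. Each inter-layer matrix is diagonal except for one row. This raises a question that, to our knowledge, has not been studied: **how much mixing does the trade of width for depth require?**

Counting parameters suggests that none is required. With diagonal inter-layer matrices, the kernels still form a family of dimension $m(l+1)$, while one-layer kernels of width $K$ form a family of dimension $2K$. We show that this count is misleading, because surplus eigenvalues cannot stand in for missing weights. Our contributions are the following.

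- In Theorem 4.1, we prove that representing a generic kernel with $K$ modes takes at least $K$ more connections than neurons, at every depth and width. In particular, the construction of [1] uses the fewest possible off-diagonal entries.
- In Theorem 4.2, we compute the exact capacity under three restrictions on mixing. Each off-diagonal entry buys one mode, and mixing once every $m$ layers gives the full capacity $l(m-1)+1$.
- In Theorems 4.3 and 4.4, we give matching approximation bounds under norm constraints. Two unmixed channels reach error $\varepsilon$ at minimal depth asymptotic to $\sqrt{(K-1)\ln(1/\varepsilon)/(2\ln c)}$.

## 2 Related works

**Depth in linear recurrent models.** The closest work is [1], whose model and norm constraint we adopt. Smékal et al. [2] study the learning dynamics of deep linear SSMs. Lizaire et al. [3] prove that the longest lag a linear RNN of depth $l$ and width $m$ can copy is $l(m-1)$. The capacity bounds in [1, 3] allow arbitrary inter-layer matrices and grow with $l$. Ours depend on the wiring, and the bound of Theorem 4.1 is independent of $l$. Depth hierarchies for input-dependent SSMs, such as [4], concern state tracking rather than convolution kernels.

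**Parameter counting and cancellation.** The number of connections minus the number of neurons is the familiar dimension of the weights modulo rescaling [5]. What is new here is that this number limits an SSM even when arbitrarily many eigenvalues are also free. Our approximation scheme subtracts two nearly equal large terms, an idea that Kumar [6] used for depth-three arithmetic circuits. It obtains the optimal rate from Butterworth's polynomials [7].

**Egyptian fractions.** The transfer function of an unmixed SSM is a sum of reciprocals of polynomials. Epstein [8] determined which rational functions of one variable are such sums. For integers, every $a/b\in(0,1)$ is a sum of $O(\sqrt{\log b})$ unit fractions [9], a bound recently improved to the optimal $O(\log\log b)$ [10, 11]. Corollary 4.5 shows that neither bound has an analogue over $\mathbb C[z]$.

## 3 Problem Formulation

### 3.1 Deep Linear SSMs and Their Wiring

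Following [1], a model of depth $l$ and width $m$ is
$$h_i(t)=A_ih_i(t-1)+B_ih_{i-1}(t)\quad(1\le i\le l),\qquad h_0(t)=x(t),\qquad y(t)=C^Th_l(t),$$
with zero initial state. Each $A_i$ is diagonal with entries in the open unit disc $\mathbb D$. The *weights* are the entries of $B_1,C\in\mathbb C^m$ and $B_2,\dots,B_l\in\mathbb C^{m\times m}$. The output is $y=\rho*x$, and the kernel $\rho$ has transfer function
$$G(z)=\sum_{t\ge0}\rho(t)z^t=C^T(I-zA_l)^{-1}B_l\cdots(I-zA_1)^{-1}B_1. \tag{1}$$

Coordinate $j$ of layer $i$ is the *neuron* $(i,j)$, and the neurons with a common $j$ form *channel* $j$. Each nonzero weight is a *connection* in a directed graph from the input to the output. A *cross-connection* is a nonzero off-diagonal entry of $B_2,\dots,B_l$. A model without cross-connections is *unmixed*.

After discarding everything that lies on no input–output path, we define the *surplus*
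$$\beta=\#\text{connections}-\#\text{neurons}.$$
A one-layer model of width $K$ with nonzero weights has surplus $K$.

**Lemma 3.1.** *A model of width $m$ with $s$ cross-connections has $\beta\le m+s$. If $\beta\le d$, there are $u\in\mathbb C^d$ and a family $\mathcal I$ of subsets of $\{1,\dots,d\}$ such that*
$$G=\sum_{I\in\mathcal I}\frac{u^I}{Q_I},\qquad u^I=\prod_{i\in I}u_i,$$
*where each $Q_I$ is a product of $l$ factors $1-\mu z$ with $\mu\in\mathbb D$. If all weights have modulus at most $c$, then $|u^I|\le c^{l+1}$ for $I\in\mathcal I$.*

The proof is in Appendix A.1. The point of the lemma is that the number of terms is bounded independently of the depth.

### 3.2 Targets and Capacity

For distinct nonzero *modes* $\lambda_1,\dots,\lambda_K\in\mathbb D$ and *residues* $r\in\mathbb C^K$, the one-layer target is
$$\rho_r(t)=\sum_{k=1}^Kr_k\lambda_k^t,\qquad G_r=\sum_{k=1}^K\frac{r_k}{1-\lambda_kz}=\frac PQ,\qquad Q=\prod_{k=1}^K(1-\lambda_kz).$$
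The map $r\mapsto P$ is a linear isomorphism onto the polynomials of degree less than $K$.

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. It then holds almost everywhere, for real as well as complex parameters. The *capacity* of a class of models is the largest $K$ such that the class represents $\rho_r$ for generic $(\lambda,r)\in\mathbb D^K\times\mathbb C^K$.

## 4 Main Results

### 4.1 Non-equivalence of Depth and Width without Mixing

We first ask how few connections can represent a given shallow model when depth is free.

**Theorem 4.1.** *Fix distinct nonzero $\lambda_1,\dots,\lambda_K\in\mathbb D$. For generic $r$, every deep linear SSM with kernel $\rho_r$, of any depth and width, has $\beta\ge K$. In particular, it satisfies $m+s\ge K$, where $s$ counts its cross-connections, and it has width at least $K$ if it is unmixed.*

The proofs of all results in this section are in Appendix A.3.

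The difficulty is that a deep model may contain eigenvalues that cancel between channels, and such cancellations do produce new kernels. For example, take a small constant $a$ and any factorization $Q+a=PV$ with $V$ nonconstant. Then
$$\frac PQ=\frac1V+\frac a{QV}.$$
The right side is a stable unmixed model of width two, and the poles at the zeros of $V$ are invisible in its output.

The proof controls all cancellations at once. We drop the stability requirement, which makes the problem algebraic. Jensen's formula then shows that, for fixed weights, the attainable residues are bounded however the eigenvalues move. A bounded constructible subset of $\mathbb C^K$ is finite, so only the weights contribute dimensions.

### 4.2 Exact Capacity under Restricted Mixing

The next result shows that the bound $m+s$ is attained until the capacity of the unrestricted model is reached.

**Theorem 4.2.** *Consider models of depth $l\ge1$ and width $m\ge1$.*

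*(a) Those with at most $s$ cross-connections have capacity*
$$\min\{m+s,\ l(m-1)+1\}.$$

*(b) Those in which at most $q$ of $B_2,\dots,B_l$ are non-diagonal have capacity*
$$\min\{m+qm(m-1),\ l(m-1)+1\}.$$

*(c) Let $\Gamma\subseteq\{1,\dots,m\}^2$ contain the diagonal and have $\kappa$ connected components as an undirected graph. Those with $B_2,\dots,B_l$ supported on $\Gamma$ have capacity*
$$l(m-\kappa)+\kappa.$$

*In (a) and (b), the positions of the cross-connections can be chosen independently of the target.*

The construction of [1] uses $(l-1)(m-1)$ cross-connections, and by (a) this number is optimal.

By (b), a single dense matrix raises the capacity from $m$ to $m^2$ once $l\ge m+1$. Unmixed layers are thus useless on their own for generic exact representation, yet fully effective for $m-1$ steps after a mixing layer.

Part (c) covers banded and block-diagonal mixing. It interpolates between the value $l(m-1)+1$ of [1] at $\kappa=1$ and the value $m$ at $\kappa=m$.

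### 4.3 Minimal Depth for Approximating Shallow Networks

Depth does help if an error is allowed. For large $W$, the unmixed model
$$\frac{W}{Q\,(1-P/2W)}-\frac{W}{Q\,(1+P/2W)}=\frac PQ\cdot\frac1{1-P^2/4W^2}$$
has width two and is close to the target. Its weights diverge as the error vanishes, so we impose the entrywise norm constraint of [1]. Norms of kernels are taken over all $t\ge0$.

**Theorem 4.3.** *Fix $K\ge3$ distinct nonzero modes and let $r$ be generic. There is a constant $\gamma$, depending only on $\rho_r$, such that the following hold for all $l\ge1$ and $c\ge1$, with $\Lambda=(l+1)c^{l+1}$.*

*(a) Every model of depth $l$ and any width, with $\beta<K$ and weights bounded by $c$, satisfies $\|\rho-\rho_r\|_\infty\ge\Lambda^{-\gamma l}$.*

*(b) If $l\ge\gamma$ and $c^{l+1}\ge\gamma$, then some unmixed model of depth $l$ and width two, with weights bounded by $c$, satisfies $\|\rho-\rho_r\|_1\le\Lambda^{-l/\gamma}$.*

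For fixed $c>1$, the optimal error is therefore $\exp(-\Theta(l^2))$ for every surplus budget from $2$ to $K-1$. For two unmixed channels we can identify the constant.

**Theorem 4.4.** *Fix $K\ge3$ distinct nonzero modes, let $r$ be generic, and let $c>1$. Let $\varepsilon_l$ be the infimum of the error, in either $\|\cdot\|_1$ or $\|\cdot\|_\infty$, over unmixed models of depth $l$ and width two with weights bounded by $c$. Then*
$$\lim_{l\to\infty}\frac{\ln(1/\varepsilon_l)}{l^2}=\frac{2\ln c}{K-1}.$$
*Hence the minimal depth for error $\varepsilon$ is $(1+o(1))\sqrt{\dfrac{(K-1)\ln(1/\varepsilon)}{2\ln c}}$ as $\varepsilon\to0$.*

In contrast, when mixing is allowed and $c>2$, width two reaches error zero at finite depth [1, Theorem 4.2].

### 4.4 Beyond State-Space Models

The argument for Theorem 4.1 needs neither stability nor simple poles. It gives the generic length of an Egyptian fraction over $\mathbb C[z]$.

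**Corollary 4.5.** *Let $Q\in\mathbb C[z]$ be nonzero and let $0\le p\le\deg Q$. For generic $P$ of degree $p$, the least $N$ such that $P/Q=\sum_{j=1}^N1/V_j$ with nonzero $V_j\in\mathbb C[z]$ is $N=p+1$.*

The greedy algorithm is therefore generically optimal. Since degree plays the role of the logarithm, the integer results [10, 11] would have suggested $O(\log\deg Q)$ terms.

## 5 Conclusion

The exact trade of width for depth in linear SSMs is paid for in cross-connections, at one connection per mode. Depth provides room for the modes, but it cannot provide their residues. When connections are missing, depth compensates only approximately, with an error that decays like a Gaussian in the number of layers.

Our results have the following limitations.

- They are theoretical, and concern linear models with scalar input and output and diagonal $A_i$. Diagonality matters, since a change of basis can move mixing from $B_i$ into $A_i$.
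- For masks that vary arbitrarily between layers, we have the upper bound of Theorem 4.1 but no exact formula.
- The constant $\gamma$ is not explicit, and we determine the sharp exponent only for two unmixed channels.

## A Proofs of the theorems and lemmas

We use four standard facts.

- **(F1)** The image of a complex constructible set under a regular map is constructible (Chevalley) and has no larger dimension. The dimensions agree if the fibres are finite. If a rational map between affine spaces has surjective differential at one point, its image contains a nonempty Zariski-open set.
- **(F2)** The Mahler measure $M(f)=\exp\frac1{2\pi}\int_0^{2\pi}\ln|f(e^{i\theta})|\,d\theta$ is multiplicative, and $M(1-\mu z)=\max(1,|\mu|)$. The coefficients of a polynomial $P$ have modulus at most $2^{\deg P}M(P)$.
- **(F3)** Maxima and minima of continuous semialgebraic functions over compact semialgebraic families are semialgebraic in the parameter. A semialgebraic function of one real variable grows at most polynomially at infinity.
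- **(F4)** For a finite measure $\nu$ on $\mathbb R$, the set of $x$ with $\nu([x-t,x+t])>2\alpha t$ for some $t>0$ has length at most $3\nu(\mathbb R)/\alpha$ (Hardy–Littlewood).

### A.1 Proofs on Wiring and Representations

**Proof of Lemma 3.1.** Each neuron has at most one incoming connection that is not a cross-connection, and at most $m$ connections enter the output. Hence $\beta\le m+s$.

Expanding (1) writes $G$ as a sum over input–output paths. A path contributes the product of its $l+1$ weights, divided by $\prod(1-\mu z)$ over its $l$ eigenvalues.

Choose one incoming connection for each neuron. These form a tree rooted at the input, and exactly $\beta$ connections lie outside it. Let $b_v$ be the product of the weights on the tree path to $v$, with $b_v=1$ at the input and the output. For a connection $e:v\to v'$ of weight $w_e$, put $u_e=b_vw_e/b_{v'}$.

Then $u_e=1$ on the tree. By telescoping, the weight of a path is the product of $u_e$ over its set $I$ of non-tree connections. The set $I$ determines the path: going back from the output, follow the connection of $I$ entering the current node if there is one, and the tree connection otherwise. If $\beta<d$, pad $u$ with unused coordinates. $\square$

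For the constructions, a *partial model* is a set of neurons and connections, with fixed eigenvalues and variable weights, in which every neuron lies on an input–output path. Let $f_v$ be the transfer function from the input to a node $v$, and $g_v$ the one from $v$ to the output, both including the factor of $v$. We set $f_{\rm input}=g_{\rm output}=1$. These functions are nonzero for generic weights, since they are positive at $z=0$ for positive weights.

Suppose that exactly $n$ neurons have nonzero eigenvalues, that these are distinct, and that every input–output path meets one of them. Then $G=\sum_{k\le n}r_k/(1-\lambda_kz)$, with $r$ polynomial in the weights and rational in $\lambda$. We call such a partial model *$n$-complete* if the Jacobian of $r$ with respect to the weights has rank $n$ somewhere. The empty model is $0$-complete.

**Lemma A.1.** *In an $n$-complete partial model, let $v_1,\dots,v_a$ be nodes of one layer such that $f_{v_1},\dots,f_{v_a}$ are linearly independent for generic weights. Attach a chain of at least $a$ new neurons, whose first neuron is fed by $v_1,\dots,v_a$ and whose last neuron feeds an existing node $v'$. Then eigenvalues can be chosen on the chain so that the result is $(n+a)$-complete.*

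**Proof.** Fix generic old weights, so that the old Jacobian has rank $n$, the $f_{v_i}$ are independent, and $g_{v'}\ne0$. Then $\det[f_{v_i}(z_k)]$ is a nonzero rational function of $(z_1,\dots,z_a)$. Choose distinct $z_k$ with $|z_k|>1$, different from the reciprocals of the old modes, at which this determinant and $g_{v'}$ do not vanish.

Give the chain the eigenvalues $1/z_1,\dots,1/z_a$, followed by zeros. Give it incoming weights $\theta_1,\dots,\theta_a$, and set its other weights to $1$. The transfer function becomes
$$G+\frac{g_{v'}\sum_i\theta_if_{v_i}}{\prod_k(1-z/z_k)}.$$
The $a$ new residues are an invertible linear function of $\theta$. At $\theta=0$ they vanish for all old weights. The Jacobian there is block triangular, of rank $n+a$. $\square$

### A.2 Sums of Reciprocals of Polynomials

**Lemma A.2.** *Fix a nonzero polynomial $Q$ and integers $K,N,D$. Let $X$ be an algebraic subset of a finite-dimensional space of $N$-tuples of Laurent polynomials. Consider the polynomials $P$ of degree less than $K$ that can be written as*
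$$\frac PQ=\sum_{j=1}^N\frac{w_j}{Q_j},\qquad w\in X,\quad Q_j\in\mathbb C[z],\quad Q_j(0)=1,\quad\deg Q_j\le D. \tag{2}$$
*They form a constructible set of dimension at most $\dim X$.*

**Proof.** Let $Z$ be the set of pairs $(w,P)$ for which (2) has a solution. After clearing denominators, (F1) shows that $Z$ is constructible. It suffices to prove that the projection $Z\to X$ has finite fibres.

Fix $w$ and put $W=\sum_j\max_{|z|=1}|w_j|$. Write $Q_j=\prod_{k\le D}(1-\mu_{jk}z)$, where the $\mu_{jk}$ are arbitrary complex numbers. On the unit circle, each ratio $(1+|\mu|)/|1-\mu z|$ is at least $\max(1,1/|1-\mu z|)$. Hence
$$\left|\frac PQ\right|\le W\prod_{j,k}\frac{1+|\mu_{jk}|}{|1-\mu_{jk}z|}\qquad(|z|=1).$$
By (F2),
$$M(P)\le WM(Q)\prod_{j,k}\frac{1+|\mu_{jk}|}{\max(1,|\mu_{jk}|)}\le2^{ND}WM(Q).$$
So the coefficients of $P$ are bounded on the fibre over $w$. The values of each coefficient form a constructible subset of $\mathbb C$, which is either finite or cofinite. Being bounded, it is finite. $\square$

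The next lemma removes the degree bound. It adapts the classical bound on the denominators of an Egyptian fraction.

**Lemma A.3.** *If $P/Q=\sum_{j=1}^N1/V_j$ with nonzero polynomials $V_j$, and no nonempty subsum vanishes, then $\deg V_j\le2^N\deg Q$ for all $j$.*

**Proof.** Order the $V_j$ by increasing degree. The tail $\sum_{i\ge j}1/V_i$ is nonzero and is $O(|z|^{-\deg V_j})$ at infinity. Its product with $QV_1\cdots V_{j-1}$ is a nonzero polynomial. Thus $\deg V_j\le\deg Q+\sum_{i<j}\deg V_i$, and the claim follows by induction. $\square$

For approximation we need one circle on which several polynomials are simultaneously bounded below. The argument is of the type used in minimum-modulus theorems for entire functions of small order.

**Lemma A.4.** *Let $T_1,\dots,T_N$ be polynomials of degree at most $l$, where $l\ge1$, with $T_j(0)=1$. For every $R_0>0$ there is $R\in[R_0,R_0(l+1)^{49N}]$ such that $|T_j|\ge1/2$ on $|z|=R$ for all $j$.*

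**Proof.** Let $n_j(x)$ count the zeros of $T_j$ in $|z|\le e^x$. Let $\nu$ be the measure with distribution function $\sum_j\ln(1+n_j(x))$. Its mass is at most $N\ln(l+1)$. By (F4) with $\alpha=1/16$, some $x=\ln R$ in the stated range has $\nu([x-t,x+t])\le t/8$ for all $t>0$.

Fix $j$ and put $n=n_j(x)$. Then
$$(1+n)e^{-t/8}\le1+n_j(x-t)\le1+n_j(x+t)\le(1+n)e^{t/8}. \tag{3}$$
On $|z|=R$, a zero of modulus $e^y$ contributes to $\ln|T_j(z)|$ at least
$$\ln|1-e^{x-y}|=(x-y)_+-\int_{|x-y|}^\infty\frac{dt}{e^t-1}.$$
Summing over the zeros gives
$$\ln|T_j(z)|\ge\int_0^\infty n_j(x-t)\,dt-\int_0^\infty\frac{n_j(x+t)-n_j(x-t)}{e^t-1}\,dt.$$
By (3), the second integral is at most
$$2(1+n)\int_0^\infty\frac{e^{t/8}-1}{e^t-1}\,dt=2(1+n)\sum_{k\ge1}\frac1{k(8k-1)}\le\frac{\pi^2}{21}(1+n)<\frac{1+n}2.$$
If $n=0$, this gives $|T_j|\ge e^{-1/2}>1/2$. If $n\ge1$, then (3) gives $n_j(x-t)\ge(1+n)(1/2-t/8)$. The first integral is then at least $1+n$, so $|T_j|\ge1$. $\square$

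### A.3 Proofs of Main Theorems

**Proof of Theorem 4.1.** For a family $\mathcal I$ of subsets of $\{1,\dots,K-1\}$, let $X_{\mathcal I}$ be the Zariski closure of $\{(u^I)_{I\in\mathcal I}:u\in\mathbb C^{K-1}\}$. Its dimension is at most $K-1$. For $\mathcal J\subseteq\mathcal I$, coordinate projection maps $X_{\mathcal I}$ into $X_{\mathcal J}$.

Let $\mathcal E$ be the set of $r$ such that
$$G_r=\sum_{I\in\mathcal I}\frac{w_I}{Q_I}$$
for some possibly empty $\mathcal I$, some $w\in X_{\mathcal I}$, and some polynomials $Q_I$ of arbitrary degree with $Q_I(0)=1$. By Lemma 3.1, $\mathcal E$ contains every $r$ for which $\rho_r$ has a representation with $\beta<K$.

In such a sum, delete the zero terms, and then delete vanishing subsums until none remains. The result is a sum of the same form over a subfamily. By Lemma A.3, its denominators have degree at most $2^{2^{K-1}}K$.

There are finitely many families. By Lemma A.2, $\mathcal E$ is therefore a finite union of constructible sets of dimension at most $K-1$. It thus lies in the zero set of a nonzero polynomial on $\mathbb C^K$. $\square$

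**Proof of Corollary 4.5.** Divide with remainder, $Q=VP+P_1$. Then $V\ne0$ and $P/Q=1/V-P_1/(VQ)$ with $\deg P_1<\deg P$. By induction, $p+1$ terms suffice.

Conversely, a shortest representation has no vanishing subsum. If it has $N\le p$ terms, Lemma A.3 bounds the degrees by $D=2^p\deg Q$. Write $1/V_j=a_jz^{-k_j}/Q_j$ with $a_j\in\mathbb C$, $0\le k_j\le D$ and $Q_j(0)=1$. For each of the finitely many choices of $N$ and $(k_j)$, Lemma A.2 confines $P$ to a set of dimension at most $N<p+1$. $\square$

**Proof of Theorem 4.2.**

*Upper bounds.* In (c), the model is a sum of $\kappa$ models whose widths $m_1,\dots,m_\kappa$ add up to $m$. In the $j$-th summand, the adjugate of $I-zA_i$ has degree at most $m_j-1$. By (1), its transfer function is $P_j/Q_j$ with $\deg P_j\le l(m_j-1)$, $Q_j(0)=1$ and $\deg Q_j\le lm$.

The tuples $(P_j)$ lie in a linear space of dimension $l(m-\kappa)+\kappa$, so Lemma A.2 gives the bound in (c). The full mask gives the bound $l(m-1)+1$ in (a) and (b). The other bounds follow from Theorem 4.1, because one matrix holds at most $m(m-1)$ cross-connections.

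*Lower bounds.* It suffices to build a $K$-complete partial model in the class, with all unused weights set to zero. The map $(\lambda,\text{weights})\mapsto(\lambda,r)$ then has surjective differential at a point, and (F1) applies. We use Lemma A.1 repeatedly, with $a=1$ unless stated otherwise. Below, $(0,j)$ denotes the input and $(l+1,j)$ the output.

(a) Write $\min\{s,(l-1)(m-1)\}=s_2+\dots+s_m$ with $0\le s_j\le l-1$. Attach channel $1$ as a single chain. For each $j\ge2$, attach the neurons $(i,j)$ one at a time for $i=1,\dots,s_j$, each fed by $(i-1,j)$ and feeding $(i+1,1)$. Then attach the rest of channel $j$ as one chain from $(s_j,j)$ to the output. This yields $m+\sum s_j$ modes with $\sum s_j$ cross-connections.

(b) By (a), we may assume $q\ge1$ and $l\ge2$. Split the layers $2,\dots,l$ into at most $q$ consecutive blocks, with lengths $t_b$ satisfying $\sum_b\min(t_b,m)=\min(l-1,qm)$. Only the first matrix of each block will be non-diagonal.

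Attach channel $1$ as a single chain. Then attach each $(1,j)$ with $j\ge2$, fed by the input and feeding $(2,1)$. Now treat the blocks in order. For each $j\ge2$, attach the part of channel $j$ in block $b$ as one chain. It is fed by $a=\min(t_b,m)$ neurons of the preceding layer, and it feeds the node of channel $1$ just after the block.

To apply Lemma A.1 we need the functions $f_v$ of the preceding layer to be generically independent. For $j\ge2$, the function in channel $j$ has a pole coming from its own chain, which no other function in that layer has. The function in channel $1$ is nonzero. So they are independent, and we obtain $m+(m-1)\min(l-1,qm)$ modes.

(c) In each component, attach one channel as a single chain. Add the other channels along a spanning tree. Let $j$ be a new channel adjacent to a finished channel $k$.

- If $\Gamma$ allows connections from $j$ to $k$, attach $(i,j)$ for $i=1,\dots,l$, fed by $(i-1,j)$ and feeding $(i+1,k)$.
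- Otherwise, attach $(i,j)$ for $i=l,\dots,1$, fed by $(i-1,k)$ and feeding $(i+1,j)$.

Each of these $m-\kappa$ channels adds $l$ modes, for a total of $\kappa+l(m-\kappa)$. $\square$

**Proof of Theorem 4.3(a).** Let $r\notin\mathcal E$, and write $\|f\|=\max_{|z|\le1/2}|f(z)|$.

We begin with an estimate for any $G=\sum_{I\in\mathcal I}w_I/Q_I$ as in Lemma 3.1. Put $N=|\mathcal I|$, $\varepsilon=\|\rho-\rho_r\|_\infty$ and $H=G_r-G$. Then $\|H\|\le2\varepsilon$. The polynomial $\Delta=HQ\prod_IQ_I$ has degree at most $K+Nl$, and $\|\Delta\|\le2\varepsilon(3/2)^{K+Nl}$. The maximum principle for $\Delta/z^{K+Nl}$ on $|z|\ge1/2$ gives
$$|\Delta(z)|\le2\varepsilon(3R)^{K+Nl}\qquad(|z|\le R,\ R\ge1). \tag{4}$$

Suppose (a) fails. Then there is a sequence of models with $\beta<K$, indexed by $n\to\infty$, such that $\varepsilon\le\Lambda^{-nl}$. Here $l$, $c$ and $\Lambda\ge2$ depend on $n$, and "constant" means independent of $n$. Passing to a subsequence, we may assume that $\mathcal I$ is fixed. It is nonempty because $G_r\ne0$.

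Write $Q_I=\prod_{k\ge1}(1-\mu_{I,k}z)$ with $|\mu_{I,1}|\ge|\mu_{I,2}|\ge\cdots$ and $\mu_{I,k}=0$ for $k>l$. By a diagonal argument, we may assume that all the limits
$$\tau_{I,k}=\lim_n\frac{\ln(1/|\mu_{I,k}|)}{\ln\Lambda}\in[0,\infty]$$
exist. Call $I$ *short* if some $\tau_{I,k}$ is infinite, and *long* otherwise. Let $\mathcal J$ be the family of short $I$, and fix $D$ with $\tau_{I,D+1}=\infty$ for all $I\in\mathcal J$. Put
$$\tilde Q_I=\prod_{k\le D}(1-\mu_{I,k}z),\qquad\tilde H=G_r-\sum_{I\in\mathcal J}\frac{w_I}{\tilde Q_I}.$$
Then
$$\tilde H=H+\sum_{I\text{ long}}\frac{w_I}{Q_I}+\sum_{I\text{ short}}\frac{w_I}{Q_I}\Big(1-\frac{Q_I}{\tilde Q_I}\Big). \tag{5}$$
We will find a circle on which the two sides cannot agree.

*Step 1: the left side is not small.* For $W\ge2$, let
$$\delta(W)=\min\Big\|G_r-\sum_{I\in\mathcal J}\frac{w'_I}{\prod_{k\le D}(1-\mu'_{I,k}z)}\Big\|,$$
where the minimum is over $w'\in X_{\mathcal J}$ with $|w'_I|\le W$, and over $|\mu'_{I,k}|\le1$. This set is compact and nonempty, so $\delta(W)>0$ because $r\notin\mathcal E$. The function $1/\delta$ is nondecreasing and semialgebraic. By (F3), $\delta(W)\ge W^{-a}$ for a constant $a$ and all $W\ge2$. Hence $\|\tilde H\|\ge\Lambda^{-a}$.

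Put $L=K+ND$. The denominator $Q\prod_{I\in\mathcal J}\tilde Q_I$ of $\tilde H$ has modulus at least $2^{-L}$ on $|z|\le1/2$, and at most $(2R)^L$ on $|z|=R\ge1$. Applying the maximum principle to the numerator, we get
$$\sup_{|z|=R}|\tilde H|\ge\Lambda^{-a}(4R)^{-L}\qquad(R\ge1). \tag{6}$$

*Step 2: the long terms.* There is a constant $\tau$ such that $|\mu_{I,k}|\ge\Lambda^{-\tau}$ for all long $I$, all $k\le L+1$ and all large $n$. Let $\sigma$ be a large constant. Apply Lemma A.4 to the $2N$ polynomials $Q_I$ and $\prod_{k>L+1}(1-\mu_{I,k}z)$. It gives $R\in[\Lambda^\sigma,\Lambda^{\sigma+98N}]$ such that all of them have modulus at least $1/2$ on $|z|=R$.

Since $\Lambda\ge2$, a large enough $\sigma$ ensures that $R\ge2\Lambda^\tau$ and that $|Q|\ge1$ on this circle. There, every long $I$ satisfies
$$|w_I/Q_I|\le2\Lambda\,(2\Lambda^\tau/R)^{L+1}.$$
The ratio of this bound to the right side of (6) is $2^{3L+2}\Lambda^{1+a+\tau(L+1)}/R$. We fix $\sigma$ so large that this ratio is at most $1/(2N)$. The long terms then add up to at most half of the right side of (6).

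*Step 3: the remaining terms.* On the same circle, each short term of (5) is at most
$$2\Lambda\big(\exp(lR|\mu_{I,D+1}|)-1\big),$$
and (4) gives $|H|\le2^{N+1}\Lambda^{-nl}(3R)^{K+Nl}$. Recall that $l\le\Lambda$, that $R$ is at most a constant power of $\Lambda$, and that $\tau_{I,D+1}=\infty$. So for every constant $b$, both bounds are eventually below $\Lambda^{-b}$. The right side of (6) is at least a constant power of $1/\Lambda$. For large $n$, (5) therefore contradicts (6). $\square$

**Proof of Theorem 4.3(b).** For a power series, let $\|\cdot\|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative. Assume $l\ge K$ and $c^{l+1}\ge8\|P\|_1$, and put $n=\lfloor(l-1)/(K-1)\rfloor$.

Let $\omega_k=e^{i\pi(2k-n-1)/2n}$ for $1\le k\le n$. Their sum is $S=1/\sin(\pi/2n)\ge\max(1,2n/\pi)$. Define a polynomial $\phi$ of degree $n-1$, with $\phi(0)=1$, by
$$\prod_{k=1}^n(1-\omega_kv)=1-Sv\,\phi(v).$$
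The numbers $\omega_k^2$ are the $n$-th roots of $(-1)^{n+1}$. Therefore
$$(1-Sv\phi(v))(1+Sv\phi(-v))=1+(-1)^nv^{2n},$$
which rearranges to
$$\frac1{\phi(v)}-\frac1{\phi(-v)}=Sv\Big(1+\frac{(-1)^nv^{2n-2}}{S^2\phi(v)\phi(-v)}\Big).$$
Put $W=c^{l+1}/2$ and substitute $v=P(z)/(SW)$. Multiplying by $W/Q$ gives
$$G:=\frac W{Q\phi(v)}-\frac W{Q\phi(-v)}=G_r\Big(1+\frac{(-1)^nv^{2n-2}}{S^2\phi(v)\phi(-v)}\Big). \tag{7}$$
We have $n\|v\|_1\le\pi\|P\|_1/c^{l+1}\le\pi/8$. Hence
$$\|\phi(\pm v)-1\|_1\le\frac1S\sum_{k=2}^n\binom nk\|v\|_1^{k-1}\le\frac\pi2\sum_{k\ge2}\frac{(\pi/8)^{k-1}}{k!}<\frac12.$$

So $Q\phi(\pm v)$ has no zero in the closed unit disc. Its degree is at most $n(K-1)+1\le l$, and its value at $0$ has modulus at least $1/2$. Each term of $G$ thus has the form $w/\prod_{i\le l}(1-\mu_iz)$ with $\mu_i\in\mathbb D$ and $|w|\le c^{l+1}$. It is realized by one channel whose weights all equal an $(l+1)$-th root of $w$.

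Since $\|1/\phi(\pm v)\|_1\le2$, (7) yields
$$\|\rho-\rho_r\|_1\le4\|\rho_r\|_1\Big(\frac{\pi\|P\|_1}{n\,c^{l+1}}\Big)^{2n-2}. \tag{8}$$
Once $l$ is large in terms of $\rho_r$, the bracket is at most $\Lambda^{-1/2}$ and $2n-2\ge l/K$. This proves (b). $\square$

**Proof of Theorem 4.4.** Put $p=K-1$. By (8), $\liminf l^{-2}\ln(1/\varepsilon_l)\ge2\ln c/p$. It remains to prove the reverse inequality for $\|\cdot\|_\infty$.

For generic $r$, the polynomial $P$ has $p$ distinct nonzero roots $\zeta_1,\dots,\zeta_p$, none of which is a root of $Q$. By Corollary 4.5, we may also assume that $P/Q$ is not a sum of two reciprocals of polynomials.

Suppose that $\theta'>\theta>1/p$ and that, for infinitely many $l$, an admissible model $G=w_1/Q_1+w_2/Q_2$ has error $\varepsilon\le c^{-2\theta'l^2}$. Put $R=c^{\theta l}$, and define $H$ and $\Delta$ as in (4).

*Step 1: neither weight is very small.* The polynomial $PQ_1-w_1Q=QQ_1(H+w_2/Q_2)$ has degree at most $l+K$. On $|z|\le1/2$ its modulus is at most $e^{O(l)}(\varepsilon+|w_2|)$. Extending this bound to $\zeta_1$ as in (4) gives $|w_1|\le e^{O(l)}(\varepsilon+|w_2|)$. The same holds with the indices exchanged. Since $w_1+w_2=G(0)\to P(0)\ne0$, both $|w_j|$ are at least $e^{-O(l)}$.

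*Step 2: a factorization.* Put $U_j=Q-PQ_j/w_j$. Expanding gives
$$U_1U_2=Q^2+\frac{P\Delta}{w_1w_2}.$$
By (4) and Step 1, the last term is at most $e^{-3\eta l^2}$ on $|z|\le R$, for a constant $\eta>0$ and large $l$. By Rouché's theorem, $U_1U_2$ has exactly $2K$ zeros in $|z|<R$, two of them within $e^{-\eta l^2}$ of each root of $Q$.

Separating the zeros of $U_1$ inside and outside this disc, we obtain for $|z|<R$
$$U_1(z)=U_1(0)F_l(z)e^{h(z)},\qquad h(z)=\sum_{k\ge1}h_kz^k,\qquad|h_k|\le(l+K)R^{-k}.$$
Along a subsequence, the coefficients of the polynomial $F_l$ are within $O(e^{-\eta l^2})$ of those of a fixed divisor $F$ of $Q^2$ with $F(0)=1$. Since $U_1(\zeta_i)=Q(\zeta_i)$,
$$U_1(0)e^{h(\zeta_i)}=\frac{Q(\zeta_i)}{F(\zeta_i)}+O(e^{-\eta l^2})\qquad(1\le i\le p). \tag{9}$$
As $h(\zeta_i)\to0$, all the ratios $Q(\zeta_i)/F(\zeta_i)$ equal one number $\alpha=\lim U_1(0)\ne0$.

*Step 3: $F=Q$.* Otherwise $V_1=Q-\alpha F$ and $V_2=Q-Q^2/(\alpha F)$ are nonzero polynomials. Both vanish at every $\zeta_i$, so both are divisible by $P$. They satisfy $1/V_1+1/V_2=1/Q$. Thus $P/Q$ is the sum of the reciprocals of the polynomials $V_1/P$ and $V_2/P$, which we excluded.

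*Step 4: the contradiction.* Now $\alpha=1$. Take logarithms in (9) and move the terms of $h$ of degree at least $p$ to the right:
$$\ln U_1(0)+\sum_{k=1}^{p-1}h_k\zeta_i^k=O(lR^{-p})\qquad(1\le i\le p).$$
This is a fixed invertible Vandermonde system, so $U_1(0)-1=O(lc^{-p\theta l})$. On the other hand,
$$|U_1(0)-1|=|P(0)/w_1|\ge|P(0)|\,c^{-l-1}.$$
These bounds contradict $p\theta>1$, which proves the stated limit. The formula for the minimal depth follows, since every $\varepsilon_l$ is positive by Theorem 4.3(a). $\square$
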